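\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\overline\Phi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Rolling Dice in the Brain:\\ Many-Way Sampling with Sparsely Connected Assemblies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brain that predicts by sampling must choose at random among many alternatives, using neurons that are each connected to few others. Dabagia, Mitropolsky, Papadimitriou and Vempala showed that, in the NEMO model, noise selects one of \emph{two} assemblies with a probability given by the Gaussian CDF, up to an error $o(1)$. For assemblies of $k$ neurons in an area of $n$ neurons with connection probability $p$, their analysis needs $kp$ of order at least $\sqrt{k\log k}$. We determine the law of the choice among $m$ assemblies. It is the multinomial probit law with an explicit temperature, and we bound the error in total variation. In dense areas the error vanishes for every $m=o(k/\log^6 n)$. For fixed $m$, with ties broken by a fixed random order, it vanishes as soon as $kp/\log n\to\infty$, for any fixed strengthening of the assemblies. When $n$ is polynomial in $k$, this density is optimal up to an arbitrarily slowly growing factor. As an application, when each outcome is represented by several assemblies, a Hebbian rule learns distributions and Markov chains of any out-degree with vanishing error. The earlier guarantee was an error of $1/25$ for two outcomes.
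\end{abstract}

\section{Introduction}

Few of the predictions an animal makes are binary. A syllable may be followed by dozens of others, and a word by thousands. If neural variability serves to draw samples from learned distributions \cite{hoyer,buesing}, then some circuit must turn independent fluctuations of single neurons into one collective choice out of many. The odds of that choice should be set by experience, and should not depend on accidents of the wiring.

Dabagia, Mitropolsky, Papadimitriou and Vempala \cite{coin} proposed such a circuit in NEMO \cite{pnas}, a model of randomly connected brain areas in which the $k$ most excited neurons fire at each step. A context excites several outcome assemblies, noise gives one of them a small lead, and recurrent excitation turns the lead into a decision. The main theorem of \cite{coin} concerns two outcomes. It says that there exist parameters for which the first outcome wins with probability $\Phi((w_1-w_2)/\tau)+o(1)$, where $w_1,w_2$ are the weights from the context. Larger numbers of outcomes are studied there by simulation, and the results are fitted with a softmax. This leaves three questions. What is the law for more than two outcomes? How sparse can the connections be? Can frequencies be learned with an error that tends to zero?

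We answer all three. Theorem~\ref{thm:main} shows that the same circuit, with $m$ outcomes, selects the index maximizing $w_a/\tau+Z_a$, where the $Z_a$ are independent standard Gaussians. The table compares the two theorems. Here $d=kp$ is the expected number of synapses that a neuron receives from an assembly. The first two rows describe different ranges of one bound.

\begin{center}
\begin{tabular}{lll}
\hline
 & Theorem 1 of \cite{coin} & Theorem~\ref{thm:main}\\
\hline
Outcomes & $2$ & any $m=o(k/\log^6 n)$, for constant $p$\\
Density & $d\ge 6\sqrt{k\log k}$ (in the proof) & $d/\log n\to\infty$, for fixed $m$ and a random tie order\\
Recurrent weight & some $w_R$ & every fixed $w_R>1$, for fixed $m$\\
Temperature & up to a constant & closed form\\
Error & $o(1)$ & explicit, in total variation\\
\hline
\end{tabular}
\end{center}

The main obstacle is that the same synapses are used in every round. After one recurrent step, the set of firing neurons depends on the graph, so the next inputs are not independent binomials. In a sparse area the lead remains tiny for many rounds, and a union bound over firing sets cannot detect it. We show that the square root of the number of firing neurons in each assembly nevertheless stays within $O(2^t\sqrt{\log n})$ of the value predicted by fresh synapses in round $t$ (Lemma~\ref{lem:reuse}). This error grows exponentially, but the lead grows with a much larger base.

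Allowing many assemblies also improves learning. The guarantee in \cite{coin} has error $1/25$, because the probit law is not the softmax. With one assembly per outcome, a constant error is unavoidable. With many assemblies per outcome the softmax does emerge, and a synapse-local rule reproduces observed frequencies with vanishing error (Corollary~\ref{cor:learn}). The same holds for Markov chains of any out-degree (Corollary~\ref{cor:markov}).

\section{Background}

\subsection{Models of Random Choice}

In Thurstone's model \cite{thurstone}, also called the multinomial probit, a subject picks the alternative whose value is largest after Gaussian noise is added. In Luce's model \cite{luce}, the softmax, each alternative is picked with probability proportional to a weight. Yellott \cite{yellott} showed that, for three or more alternatives, additive i.i.d.\ noise yields Luce's model only if the noise has the Gumbel law. He also characterized this case by invariance under replication of the alternatives. Our use of several assemblies per outcome follows that idea, together with the classical fact that Gaussian maxima are asymptotically Gumbel.

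\subsection{Related Work}

Earlier results on NEMO concern the formation of assemblies \cite{itcs,pnas}, classification \cite{classify}, and sequences \cite{sequences}. The sampling circuit, and the division of its analysis into a noisy first round and an amplification phase, come from \cite{coin}. We know of no later extension of its theorem. The argument in \cite{coin} applies a lemma about independent binomial inputs in every round. Because we must account for the dependence between rounds, we prove both phases from the beginning.

\paragraph{Majority dynamics.} The amplification phase resembles majority dynamics on an undirected random graph with $N$ vertices. Consensus from a random start was established for average degree of order at least $\sqrt N$ \cite{bcott,fkm}, then at smaller powers of $N$ \cite{cklt}, and recently by Goel and Sah \cite{goelsah} at degree $N^{c}$ for every $c>0$. Chellig and Fountoulakis \cite{chellig} treat a fixed number of opinions at degree $\gg N^{2/3}$. These results do not cover NEMO, which has weights and a global threshold. Like Goel and Sah, we group vertices by their histories, and like \cite{cklt} we finish with a contraction argument. Our graph is directed, which makes the conditioning much simpler, and we claim nothing about the undirected problem. That asymmetry simplifies network dynamics is an old observation in statistical physics \cite{dgz}.

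\section{The Model}\label{sec:model}

\paragraph{Connectivity.} There are two areas, $I$ and $M$, of $n$ neurons each. Every ordered pair in $I\times M$ and in $M\times M$, including pairs $(i,i)$, is a synapse independently with probability $p\le1/2$. We write $e(S,i)$ for the number of synapses from a set $S$ to a neuron $i$, and put $d=kp$.

\paragraph{Assemblies.} Fix a context $I_0\subseteq I$ and disjoint assemblies $A_1,\dots,A_m\subseteq M$, all of size $k$, where $m\ge2$. Synapses from $I_0$ to $A_a$ have weight $w_a\ge0$. Synapses within each $A_a$ have weight $w_R>1$. All other synapses have weight $1$. Let $w_{\max}=\max_{1\le a\le m} w_a$.

\paragraph{Sampling.} The context fires once while $M$ is silent, and every neuron of $M$ receives an independent $\mathcal N(\mu,\sigma^2d)$ perturbation of its input. The $k$ neurons with the largest inputs form the \emph{cap} $\cC_0$. From then on, $\cC_{t+1}$ consists of the $k$ neurons that receive the largest total weight from $\cC_t$. As in the analysis of \cite{coin}, noise enters only in the first round and weights do not change during sampling.

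\paragraph{Ties.} Ties are broken by a fixed order of the neurons. This order may be arbitrary, or it may be drawn uniformly at random once, independently of the synapses. We set
\[
\chi=1\ \text{ for a random order},\qquad \chi=\max\{1,(mp)^{-1/2}\}\ \text{ for an arbitrary order}.
\]
The \emph{wiring} $\cG$ consists of the synapses and the order. Given $\cG$, only the noise is random.

\section{Theoretical Results}

\paragraph{Outline.} Theorem~\ref{thm:main} gives the law of the winning assembly as a function of the weights. Corollary~\ref{cor:learn} shows how plasticity makes this law match observed frequencies, and Corollary~\ref{cor:markov} applies this to Markov chains.

Let $\phi$ and $\Phi$ be the standard Gaussian density and CDF, and let $\Pb=1-\Phi$. For $v\in\R^m$, the \emph{multinomial probit law} is
\[
\Psi_a(v)=\Pr\big(v_a+Z_a>v_b+Z_b\text{ for all }b\ne a\big),\qquad Z\sim\mathcal N(0,\mathrm{Id}_m).
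\]
Define the number $z$ and the \emph{temperature} $\tau$ by
\begin{equation}\label{eq:tau}
\sum_{a=1}^m\Pb\Big(z+\frac{(w_{\max}-w_a)\sqrt d}{\sigma}\Big)=1,\qquad
\tau=\frac{\sigma}{k\sqrt p}\cdot\frac{\sqrt{\Phi(z_+)\Pb(z_+)}}{\phi(z_+)},
\end{equation}
where $z_+=\max\{z,0\}$. For equal weights, $\Pb(z)=1/m$. The error is governed by two parameters:
\[
\eps=\frac{w_{\max}}{\sigma},\qquad
\gamma=\min\Big\{\frac{w_R-1}{m},\frac1{\sqrt m}\Big\}\sqrt{\frac{d}{\log n}}.
\]
The first compares the variability of the wiring with that of the noise. The second measures the strength of recurrent amplification.

\begin{theorem}[\textbf{Many-way sampling}]\label{thm:main}
There are absolute constants $K$ and $C$ with the following property. In the model of Section~\ref{sec:model}, suppose that
\begin{equation}\label{eq:hyp}
\gamma\ge K\qquad\text{and}\qquad w_{\max}\le\sigma\le\frac{w_{\max}-1}{K}\sqrt{\frac d{\log n}}.
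\end{equation}
Let $t_0=\lceil5\log k/\log\gamma\rceil$, and say that $A_a$ \emph{wins} if $\cC_t=A_a$ for all $t\ge t_0$. Then
\[
\E_{\cG}\sum_{a=1}^m\Big|\Pr(A_a\text{ wins}\mid\cG)-\Psi_a\Big(\frac{w_1}\tau,\dots,\frac{w_m}\tau\Big)\Big|\le C\,\Xi,
\]
where
\[
\Xi=\eps\log^2\frac m\eps+\frac{\chi\sqrt{\log m}}{\gamma}+\Big(k^{-1/4}+\sqrt{m/k}\Big)\log^3k .
\]
\end{theorem}

By Markov's inequality, the sum is at most $C\sqrt\Xi$ with probability at least $1-\sqrt\Xi$ over the wiring. When $m=2$ we always have $z\le0$, and the law becomes
\begin{equation}\label{eq:two}
\Psi_1=\Phi\Big(\frac{(w_1-w_2)\,k\sqrt p}{\sigma\sqrt\pi}\Big).
\end{equation}
This is the law in \cite{coin}, with its constant identified. To see the range of the theorem, take $w_{\max}\in[2,3]$ and $\sigma=K^{-1}\sqrt{d/\log n}$. Then \eqref{eq:hyp} eventually holds, and $\Xi\to0$, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
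\item The order is random, $m$ and $w_R>1$ are fixed, and $d/\log n\to\infty$.
\item The order is random, $w_R>1$ is fixed, and $m=o(\sqrt d/\log n)$.
\item The order is arbitrary, $p$ is fixed, $w_R\ge1+\sqrt m$, and $m=o(k/\log^6n)$.
\end{enumerate}

\begin{remark}
When $n\le k^{O(1)}$, the density in (a) is optimal up to an arbitrarily slowly growing factor. Indeed, if $1\le d\le\frac12\log k$, then $(1-p)^k\ge k^{-1/2-o(1)}$. With high probability some neuron of $A_1$ then has no synapse from $A_1$, while some neuron of $A_2$ has one. In that case $A_1$ is not a fixed point and cannot win, whatever the weights.
\end{remark}

We turn to learning. Suppose that each weight is some function of the number of times its outcome was observed. Then \eqref{eq:two} cannot be within $1/200$ of all observed frequencies. The counts $(4T,T)$ and $(16T,4T)$ would each force the argument of $\Phi$ above $0.82$. The counts $(16T,T)$ would then give a probability above $\Phi(1.64)>\frac{16}{17}+\frac1{200}$.

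We therefore represent each of $J\ge2$ outcomes by $r\ge4$ assemblies, so that $m=Jr$. Let $\tau_m$ be the temperature \eqref{eq:tau} at equal weights, and let $\lambda=\Pb^{-1}(1/r)/\tau_m$. During training, only the synapses from $I$ to $M$ are plastic. They start at weight $1$, and whenever their endpoints fire in succession they are updated by
\begin{equation}\label{eq:rule}
w\ \longmapsto\ w+\min\big\{1,\ \lambda^{-1}\log(1+e^{\lambda(2-w)})\big\}.
\end{equation}
This is a variant of the capped exponential rule of \cite{coin}. To \emph{observe} outcome $j$ is to fire $I_0$ followed by an assembly of $j$, once for each of its $r$ assemblies.

\begin{corollary}[Learning with vanishing error]\label{cor:learn}
Let $D=d/\log n\ge K^6$ and $Jr\le D^{1/3}$. Take $w_R=2$, $\sigma=\sqrt D/K$ and a random order. Suppose that outcome $j$ has been observed $T_j$ times, where $1\le T_j\le k$. Then, for an absolute constant $C$,
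\[
\E_\cG\sum_{j=1}^J\Big|\Pr(\text{an assembly of }j\text{ wins}\mid\cG)-\frac{T_j}{T_1+\dots+T_J}\Big|\le\frac{C\log^2J}{\log r}.
\]
\end{corollary}

With $r=\lfloor D^{1/3}/J\rfloor$, the error tends to zero whenever $\log^2J=o(\log D)$. The condition $T_j\ge1$ can be met by presenting each outcome once before training.

For a Markov chain on $J$ states, place disjoint sets $I_1,\dots,I_J$ of size $k$ in $I$. Add independent synapses from $M$ to $I$, each with probability $p$. Those from an assembly of $j$ to $I_j$ have weight $2$, and the others have weight $1$. A transition from $s$ to $j$ is observed as above, with $I_s$ as the context. In one \emph{step} of sampling, $I_s$ fires into the silent area $M$, the area $M$ runs alone until round $t_0$, and $\cC_{t_0}$ fires into $I$ to form a cap there.

\begin{corollary}[Markov chains]\label{cor:markov}
Take the parameters of Corollary~\ref{cor:learn}, and suppose that each transition from $s$ to $j$ has been observed $T_{sj}$ times, where $1\le T_{sj}\le k$. Then for every state $s$,
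\[
\E_\cG\sum_{j=1}^J\Big|\Pr(\text{a step from }I_s\text{ ends in }I_j\mid\cG)-\frac{T_{sj}}{T_{s1}+\dots+T_{sJ}}\Big|\le\frac{C\log^2J}{\log r}.
\]
\end{corollary}

\paragraph{The noise level.} The upper bound on $\sigma$ in \eqref{eq:hyp} keeps the first cap inside the assemblies. For $\Xi$ to vanish we also need $w_{\max}=o(\sigma)$, so that the noise outweighs the fixed differences in the numbers of synapses from the context. The proof in \cite{coin} relies on both kinds of condition as well, although its statement does not list them.

\section{Proofs}

Lemma~\ref{lem:first} shows that the probit winner has a small lead in the first cap. Lemma~\ref{lem:plurality} shows that this lead decides the outcome. We first deduce the results above, and then prove the lemmas.

Throughout, we write
\[
\ell=\log n,\qquad L=\log k,\qquad\rho=\sqrt{k/m},\qquad\beta=w_R-1,\qquad\Gamma=\gamma\sqrt\ell .
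\]
The assumption $\gamma\ge K$ gives $k\ge d\ge K^2m\ell$ and $\rho\ge\Gamma\ge K\sqrt\ell$. Let $N_a(t)=|\cC_t\cap A_a|$. The \emph{lead} of $A_a$ in round $t$ is
\[
\sqrt{N_a(t)}-\max_{1\le b\le m,\ b\ne a}\sqrt{N_b(t)}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. In the lemmas these constants do not depend on $K$, which is taken sufficiently large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=K\chi/\gamma$. If $\delta>1$ the bound is trivial, so assume $\delta\le1$. Take $Z$ from Lemma~\ref{lem:first}, and let $a^*$ maximize $w_a/\tau+Z_a$. Except with probability $C\Xi$, the cap $\cC_0$ lies in the union of the assemblies and $A_{a^*}$ has lead at least $\delta$. In particular $N_{a^*}(0)\ge k/m$.

The pair $(\cC_0,Z)$ is independent of the recurrent synapses and the order. Conditioning on it, Lemma~\ref{lem:plurality} shows that $A_{a^*}$ wins except with further probability $1/n\le C\Xi$. Since $Z$ is independent of $\cG$, the law of $a^*$ given $\cG$ is the stated probit law. The sum in the theorem is therefore at most $2\Pr(A_{a^*}\text{ does not win}\mid\cG)$. Taking expectations finishes the proof.
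\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Put $b=\Pb^{-1}(1/r)$ and $z_m=\Pb^{-1}(1/m)>1$. Since $\phi(z_m)\ge1/m$, we have $\tau_m\sqrt d/\sigma\le1/\rho$. As $\sigma\le\sqrt d$ and $\rho\ge k^{1/3}$, it follows that $\lambda\ge ck^{1/3}$.

The first update \eqref{eq:rule} takes the weight to $2$, and every later update adds exactly $1$ to $e^{\lambda(w-2)}$. So the assemblies of outcome $j$ have weight $2+\lambda^{-1}\log T_j\in[2,3]$. Also $\gamma=\sqrt D/m\ge D^{1/6}$. Hence \eqref{eq:hyp} holds, and
\[
\Xi\le C\big(D^{-1/2}\log^2D+D^{-1/6}\sqrt{\log D}+k^{-1/4}L^3\big)\le C/\log D\le C/\log r.
\]

Let $t_j=\log(\max_iT_i/T_j)\le L$. All the shifts $(w_{\max}-w_a)\sqrt d/\sigma$ in \eqref{eq:tau} are at most $CL/\rho$, so $|z-z_m|\le CL/\rho$. The logarithmic derivative of $\phi/\sqrt{\Phi\Pb}$ at $x$ is $O(1+|x|)$, so $\tau=\tau_m(1+O(L^2/\rho))$. Up to a common additive constant, $w_a/\tau$ thus equals $-t_j/b'$ for each assembly of $j$, where $b'=\lambda\tau=b(1+O(L^2/\rho))$. Since $b^2\le2L$ and $k$ is large, $|b'/b-1|\le1/(10b^2)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:softmax} now give the result.
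\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
By the Chernoff bound, except with probability $2/n$ we have $|e(A_a,i)-d|\le3\sqrt{d\ell}<d/3$ for all $a$ and all $i\in I$. An assembly of $j$ then sends more than $4d/3$ to each neuron of $I_j$, and less than $4d/3$ to every other neuron of $I$. So it produces the cap $I_j$. Apply Corollary~\ref{cor:learn} with context $I_s$.
\end{proof}

\subsection{The Recurrent Rounds}

In this subsection $\gamma\ge K$, and $\cC_0$ is a fixed set of $k$ neurons. Probabilities refer to the recurrent synapses and the order.

\begin{lemma}[A small lead wins]\label{lem:plurality}
Suppose that $N_1(0)\ge k/(2m)$ and that $A_1$ has lead at least $\delta=K\chi/\gamma$ in round $0$. Then $A_1$ wins with probability at least $1-1/n$.
\end{lemma}

To treat both kinds of order together, give each neuron an independent uniform label in $\{1,\dots,Q\}$. Its \emph{score} is the pair (input, label). Scores are compared lexicographically, and equal scores are separated by a secondary order. Taking $Q=1$ gives an arbitrary order. Taking $Q=n^2$ with an independent uniform secondary order gives a uniformly random order. In both cases we condition on the secondary order. For $t\ge1$, let $\theta_t$ be the $k$th largest score in round $t$.

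If a cap contains $j$ neurons of an assembly, then a member of that assembly with fresh synapses would have input
\[
Y_j=w_R\Bin(j,p)+\Bin(k-j,p),
\]
where the two binomials are independent. With an independent label $U$, define
\[
F_\theta(j)=\Pr\big((Y_j,U)>\theta\big),\qquad F^+_\theta(j)=\Pr\big((Y_j,U)\ge\theta\big).
\]
Both functions are nondecreasing in $j$. Let $A_0=M\setminus(A_1\cup\dots\cup A_m)$ and $N_0(t)=|\cC_t\cap A_0|$. Put $j_0(t)=0$, and $j_a(t)=N_a(t)$ for $a\ge1$. The proof of Lemma~\ref{lem:plurality} rests on the next three lemmas.

\begin{lemma}[Reusing the synapses]\label{lem:reuse}
Let $\Delta_t=6\cdot2^t\sqrt\ell$. With probability at least $1-n^{-2}$, for all $1\le t\le n$ and $0\le a\le m$,
\[
\sqrt{|A_a|\,F_{\theta_t}(j_a(t-1))}-\Delta_t\ \le\ \sqrt{N_a(t)}\ \le\ \sqrt{|A_a|\,F^+_{\theta_t}(j_a(t-1))}+\Delta_t .
\]
\end{lemma}

\begin{proof}
The \emph{row} of a neuron consists of its in-neighbors in $M$ and its label. Rows are i.i.d., with a law $P$ on a finite set $\Omega$. The \emph{transcript} up to round $t$ records $\theta_1,\dots,\theta_t$ and, for every neuron, the word in $\{<,=,>\}^t$ comparing its scores with these thresholds. It determines $\cC_1,\dots,\cC_t$.

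Fix a transcript of positive probability. Given its caps, the score of a neuron of $A_a$ in each round up to $t+1$ is a fixed function of its row, and this function is the same throughout $A_a$. Let $\Omega_{a,u}$ be the set of rows that would produce the word $u$. For each $a$, these sets partition $\Omega$.

The transcript occurs if and only if every neuron's row lies in the set $\Omega_{a,u}$ prescribed for it. Necessity is clear. Sufficiency follows by induction on the round $s$: the prescribed signs put fewer than $k$ scores above $\theta_s$ and at least $k$ scores at or above it, so they force $\theta_s$ to be the $k$th largest score. The transcript is therefore a product event. Given it, the rows are independent, and the rows in the \emph{cell} of neurons of $A_a$ with word $u$ have the common law $P(\,\cdot\mid\Omega_{a,u})$.

Fix $a$, and let $n_u$ be the size of the cell with word $u$. In round $t+1$ this cell splits into three cells $ux$, where $x\in\{<,=,>\}$. Put $q_{ux}=P(\Omega_{a,ux}\mid\Omega_{a,u})$, choosing any probability vector if $P(\Omega_{a,u})=0$. We claim that, with probability at least $1-n^{-2}$, every split in the first $n$ rounds satisfies
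\begin{equation}\label{eq:split}
\big|\sqrt{n_{ux}}-\sqrt{n_uq_{ux}}\big|\le3\sqrt\ell .
\end{equation}
A binomial variable $B$ satisfies $\Pr(|\sqrt B-\sqrt{\E B}|\ge y)\le2e^{-y^2}$. This follows from the Chernoff bound and the inequality $s\log(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$. Given the transcript up to round $t$, apply this to each nonempty cell, each sign, and each \emph{possible} value of $\theta_{t+1}$. There are at most $n$ nonempty cells and at most $(k+1)^2Q\le n^4$ possible scores. The total failure probability over $n$ rounds is at most $6n^6n^{-9}\le n^{-2}$. Empty cells satisfy \eqref{eq:split} trivially, so the claim holds.

Let $\mathcal D_t$ be the Euclidean distance between the vectors $(\sqrt{n_u})_u$ and $(\sqrt{|A_a|P(\Omega_{a,u})})_u$, indexed by words of length $t$. Then $\mathcal D_0=0$, and
\[
\sqrt{n_{ux}}-\sqrt{|A_a|P(\Omega_{a,ux})}
=\big(\sqrt{n_{ux}}-\sqrt{n_uq_{ux}}\big)+\sqrt{q_{ux}}\Big(\sqrt{n_u}-\sqrt{|A_a|P(\Omega_{a,u})}\Big).
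\]
Since $\sum_xq_{ux}=1$, the vector of second terms has norm $\mathcal D_t$. Hence $\mathcal D_{t+1}\le\mathcal D_t+3^{(t+1)/2}\cdot3\sqrt\ell$, which gives $\mathcal D_t\le\Delta_t$.

Restrict both vectors to the words ending in $>$. Their norms differ by at most $\mathcal D_t$. The first squared norm counts the neurons of $A_a$ with score above $\theta_t$, and so is at most $N_a(t)$. The second squared norm is $|A_a|F_{\theta_t}(j_a(t-1))$, because summing over the earlier signs removes all conditioning. This proves the lower bound. The words ending in $>$ or $=$ give the upper bound in the same way.
\end{proof}

\begin{lemma}[Response of a fresh neuron]\label{lem:response}
There is an absolute constant $C_1$ such that, for every $\theta$, the functions $F=F_\theta$ and $F^+=F^+_\theta$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $j\ge k/(4m)$ and $\sqrt j-\sqrt{j'}\ge C_1\rho/\gamma$, then $F(j)\ge1-n^{-2}$ or $F^+(j')\le n^{-2}$.
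\item For all $j$, we have $F^+(j)\le(1+\zeta)F(j)+n^{-2}$, where $\zeta\le C\min\{1/K,\ \chi\sqrt\ell/\rho\}$.
\item If $k/(4m)\le j\le3k/4$, then
\[
F(j+1)-F(j)\ge\frac{c\,\Gamma}{\rho\sqrt j}\min\{F(j),1-F(j)\}-n^{-9}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_R$ and $V=d+\beta^2jp$, and let $y$ be the first coordinate of $\theta$. The definition of $\Gamma$ gives $\Gamma/\rho=\min\{\beta p\rho/\sqrt d,\sqrt p\}$. Hence, for $j\ge k/(4m)$,
\begin{equation}\label{eq:gain}
\frac{\beta p}{\sqrt V}\ge\frac1{\sqrt2}\min\Big\{\frac{\beta p}{\sqrt d},\sqrt{\frac pj}\Big\}\ge\frac{\Gamma}{3\rho\sqrt j}.
\end{equation}

(i) For $i\le j$, the variable $Y_i$ is a $\Bin(k,p)$ variable plus $\beta$ times a (dependent) $\Bin(i,p)$ variable. Since $jp\ge\ell$, Bernstein's inequality gives $|Y_i-\E Y_i|\le C\sqrt{\ell V}$ except with probability $n^{-2}$. By \eqref{eq:gain},
\[
\E Y_j-\E Y_{j'}=\beta p(j-j')\ge\beta p\sqrt j\,C_1\rho/\gamma\ge C_1\sqrt{\ell V}/3.
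\]
For large $C_1$, the midpoint $y_0$ of the two means satisfies $\Pr(Y_j\le y_0)\le n^{-2}$ and $\Pr(Y_{j'}\ge y_0)\le n^{-2}$. The two alternatives correspond to $y\le y_0$ and $y>y_0$.

The other parts use a shift inequality. Let $B\sim\Bin(N,p)$, where $Np/\ell$ exceeds a large constant. For every $g\colon\mathbb Z\to[0,1]$ and every integer $i$ with $|i|\le\sqrt{Np/\ell}$,
\begin{equation}\label{eq:shift}
\E g(B+i)\le C\,\E g(B)+n^{-10}.
\end{equation}
Indeed, $|B-Np|\le6\sqrt{Np\ell}$ except with probability $n^{-10}$. For $|s-Np|\le7\sqrt{Np\ell}$,
\[
\frac{\Pr(B=s+1)}{\Pr(B=s)}=\frac{(N-s)p}{(s+1)(1-p)}=1+O\big(\sqrt{\ell/(Np)}\big).
\]
A product of $|i|$ such ratios is bounded above and below by positive constants, which proves \eqref{eq:shift}.

(ii) If $Q=n^2$, take $\zeta=0$. Suppose $Q=1$. One of the two binomials in $Y_j$ has mean at least $d/2$. Let $w'\in\{1,w\}$ be its coefficient. By \eqref{eq:shift}, $\Pr(Y_j=y)\le C\Pr(Y_j=y+iw')+n^{-10}$ for $1\le i\le\sqrt{d/(2\ell)}$. Averaging over $i$ gives the claim with $\zeta=C\sqrt{\ell/d}$. This is small enough because $d\ge K^2\ell$ and $\chi/\rho\ge1/\sqrt d$.

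(iii) Let $f(x)=\Pr((x,U)>\theta)$. This function is $0$ for $x<y$ and $1$ for $x>y$, and $F(j)=\E f(Y_j)$. Let $Y'=wB+B'$, where $B\sim\Bin(j,p)$ and $B'\sim\Bin(k-j-1,p)$ are independent. The function $G(x)=\E f(Y'+x)$ is nondecreasing, and
\[
F(j+1)-F(j)=p\,(G(w)-G(1)).
\]
Put $h=G(w)-G(1)+n^{-9}$. We bound $h$ from below by estimating $\cov(Y_j,f(Y_j))$ in two ways.

We have $\E B\ge d/(4m)$ and $\E B'\ge d/5$. Also $\gamma\ge K$ gives $\lceil1/\beta\rceil\le\frac12\sqrt{d/(m\ell)}$. Replacing $(B,B')$ by $(B+i,B'-i)$ adds $i\beta$ to $Y'$. Two applications of \eqref{eq:shift} therefore show that $G(w+i\beta)-G(1+i\beta)\le Ch$ for $|i|\le\lceil1/\beta\rceil$. There are at most $3w/\beta$ of these intervals $[1+i\beta,w+i\beta]$, and they cover $[0,w+1]$. Hence
\begin{equation}\label{eq:wide}
G(w+1)-G(0)\le Chw/\beta .
\end{equation}
We also have
\begin{equation}\label{eq:narrow}
G(1)-G(0)\le Ch\big(1/\beta+\sqrt{\ell/d}\big).
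\end{equation}
For $\beta<1$ this follows from \eqref{eq:wide}. For $\beta\ge1$, let $i_0=\lfloor\min\{\beta,\sqrt{d/(5\ell)}\}\rfloor$. Shifting $B'$ gives $G(1)-G(0)\le C(G(i+1)-G(i))+n^{-10}$ for $1\le i\le i_0$. Averaging over $i$ gives $G(1)-G(0)\le Ch/i_0$, which proves \eqref{eq:narrow}.

Now $Y_j$ is a weighted sum of $k$ independent Bernoulli variables. A summand of weight $w'$ contributes $w'p(1-p)\E[f(Y^-+w')-f(Y^-)]$ to the covariance, where $Y^-$ is the sum of the other terms. For $w'=1$, this is at most $p(G(1)-G(0))$. For $w'=w$, we use
\[
(1-p)\E[f(Y^-+w)-f(Y^-)]\le\E[f(Y_j+w)-f(Y_j)]\le G(w+1)-G(0).
\]
Summing the contributions gives
\[
\cov(Y_j,f(Y_j))\le Ch\Big(\frac{jpw^2}\beta+\frac d\beta+\sqrt{d\ell}\Big)\le\frac{ChV}{\beta}.
\]
The last step uses $w^2\le2+2\beta^2$ and $\sqrt{d\ell}\le\sqrt{d\,jp}\le V/(2\beta)$.

On the other hand,
\begin{align*}
\cov(Y_j,f(Y_j))&=(1-F(j))\,\E(Y_j-y)_++F(j)\,\E(y-Y_j)_+\\
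&\ge\min\{F(j),1-F(j)\}\,\E|Y_j-y|.
\end{align*}
We have $\var Y_j\ge\max\{V/2,w^2\}$, so the fourth central moment of $Y_j$ is at most $3(\var Y_j)^2+w^2\var Y_j\le4(\var Y_j)^2$. H\"older's inequality then gives $\E|Y_j-y|\ge\frac12\E|Y_j-\E Y_j|\ge c\sqrt V$. Comparing the two estimates yields $h\ge c\beta\min\{F(j),1-F(j)\}/\sqrt V$. Multiply by $p$ and apply \eqref{eq:gain}.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
With probability at least $1-n^{-2}$, every cap with $s\le k/4$ neurons outside $A_1$ is followed by a cap with at most $s/\gamma$ neurons outside $A_1$.
\end{lemma}

\begin{proof}
Let $\alpha=\beta/w_R$, so that $\alpha^2d\ge\Gamma^2/4$. Call a neuron $i$ \emph{irregular} for a set $S\subseteq M$ if $|e(S,i)-p|S||>\alpha d/20$. For $|S|\le k$, these events are independent over $i$, and by Bernstein's inequality each has probability at most $n^{-c\gamma^2}$. Let $1\le s\le k$ and $s'=\lceil s/(2\gamma)\rceil$. The probability that some set of size $s$ has at least $s'$ irregular neurons is at most $n^{s+s'-c\gamma^2s'}\le n^{-4s}$. So, with probability at least $1-n^{-2}$, every set of size $s\le k$ has at most $s/(2\gamma)$ irregular neurons, and $A_1$ has none.

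Write the cap as $(A_1\setminus S)\cup S'$, where $S\subseteq A_1$, $S'\cap A_1=\emptyset$ and $|S|=|S'|=s$. At most $s/\gamma$ neurons are irregular for $S$ or $S'$. Call the others regular. The input of a regular neuron in $A_1$ exceeds that of a regular neuron outside $A_1$ by at least
\[
\beta p(k-2s)-3(w_R+1)\alpha d/20\ge\beta d/2-3\beta d/10>0.
\]
So either all members of $A_1$ missing from the next cap are irregular, or all members of that cap outside $A_1$ are irregular. These two sets have the same size, which is therefore at most $s/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plurality}]
Assume the conclusions of Lemmas~\ref{lem:reuse} and~\ref{lem:complete}. The rest of the argument is deterministic. Let $g_t$ be the lead of $A_1$ in round $t$.

\emph{One round.} Suppose that $N_1(t)\ge k/(2m)$, $g_t\ge\delta$ and $\Delta_{t+1}\le\rho/100$. The last condition implies $t+1\le n$. We claim that, for an absolute constant $c_2\in(0,1)$,
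\begin{equation}\label{eq:step}
\max_{a\ge1}N_a(t+1)\ge0.9\,k/m\qquad\text{and}\qquad g_{t+1}\ge c_2\min\{\rho,\Gamma g_t\}-2\Delta_{t+1}.
\end{equation}
Write $N=N_1(t)$ and $N'=\max_{a\ge2}N_a(t)\le k/2$. Let $F$ and $F^+$ refer to the threshold $\theta_{t+1}$.

Apply Lemma~\ref{lem:response}(i) to the pair $(N,0)$, and then Lemma~\ref{lem:reuse}. Either $\sqrt{N_1(t+1)}\ge\sqrt k-1-\Delta_{t+1}$ or $\sqrt{N_0(t+1)}\le1+\Delta_{t+1}$. In both cases $N_0(t+1)\le k/10$, which gives the first part of \eqref{eq:step}. Lemma~\ref{lem:reuse} and monotonicity now give $F^+(N)\ge0.8/m$. By Lemma~\ref{lem:response}(ii), $F(N)\ge1/(2m)$.

Two assemblies have at least $N'$ members in $\cC_t$, and one of them has at most $k/2$ members in $\cC_{t+1}$. So Lemma~\ref{lem:reuse} also gives $F(N')\le0.52$. We next show that
\begin{equation}\label{eq:ratio}
F(N')\le(1-x)F(N),\qquad\text{where }x=c\min\{1,\Gamma g_t/\rho\}.
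\end{equation}
This is clear if $F(N')\le\frac34F(N)$. Otherwise $\frac3{8m}\le\frac34F(N)\le F(j)\le0.7$ for all $N'\le j\le N$. Lemma~\ref{lem:response}(i) then forces $g_t<C_1\rho/\gamma$, so $N'\ge k/(4m)$ and $N\le3k/4$. We may therefore sum Lemma~\ref{lem:response}(iii) over $N'\le j<N$. Its main term is at least $c/(mk)\ge c/n$, so it absorbs the term $n^{-9}$. We obtain
\[
F(N)-F(N')\ge\frac{c\,\Gamma(N-N')}{\rho\sqrt N}F(N)\ge\frac{c\,\Gamma g_t}{\rho}F(N),
\]
which proves \eqref{eq:ratio}.

Since $g_t\ge\delta$, we have $x\ge c\min\{1,K\chi\sqrt\ell/\rho\}$. For large $K$ this is at least $2(\zeta+2m/n^2)$. Lemma~\ref{lem:response}(ii) thus gives $F^+(N')\le(1-x/2)F(N)$. By Lemma~\ref{lem:reuse},
\[
g_{t+1}\ge\sqrt{kF(N)}-\sqrt{kF^+(N')}-2\Delta_{t+1}\ge\frac{\rho x}{4\sqrt2}-2\Delta_{t+1},
\]
and \eqref{eq:step} follows.

\emph{Iteration.} Let $b_t=\delta(c_2\Gamma/2)^t$, and let $T$ be the least $t\ge0$ with $b_t\ge c_2\rho/2$. For large $K$ we have $c_2\Gamma/2\ge\sqrt\gamma\ge2$. Since $\rho/\delta\le k$, it follows that $T\le1+2\log k/\log\gamma$.

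As $\delta\Gamma\ge K\sqrt\ell$, we have $b_t\ge(c_2K/24)\Delta_t$ for all $t\ge1$. If $T\ge2$, this gives $\Delta_{T+1}=4\Delta_{T-1}\le48\rho/K$. If $T\le1$, then $\Delta_{T+1}\le24\sqrt\ell\le24\rho/K$. So for large $K$,
\[
\Delta_{T+1}\le\rho/100\qquad\text{and}\qquad2\Delta_t\le\min\{b_t,c_2\rho/2\}\quad(1\le t\le T).
\]
Induction using \eqref{eq:step} now shows that $g_t\ge\min\{b_t,c_2\rho/2\}$ and $N_1(t)\ge k/(2m)$ for all $t\le T$.

\emph{Conclusion.} We have $g_T\ge c_2\rho/2\ge C_1\rho/\gamma$. Apply Lemma~\ref{lem:response}(i) to the two largest assembly counts in round $T$, and then Lemma~\ref{lem:reuse}. Either $\sqrt{N_1(T+1)}\ge\sqrt k-1-\Delta_{T+1}$, or each of the $m$ other counts, including $N_0(T+1)$, is at most $(1+\Delta_{T+1})^2\le(\rho/50)^2$. In both cases $|\cC_{T+1}\setminus A_1|\le k/4$. By Lemma~\ref{lem:complete}, the cap reaches $A_1$ within $1+\log k/\log\gamma$ further rounds and stays there. Since $\gamma\le\sqrt k$, the total number of rounds is at most $3+3\log k/\log\gamma\le t_0$.
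\end{proof}

\subsection{The First Round}

We use the following theorem of Sakhanenko \cite{sakhanenko}. Let $X_1,\dots,X_k$ be independent and centered, and suppose that for some $\alpha>0$ we have $\alpha\E|X_i|^3e^{\alpha|X_i|}\le\E X_i^2$ for all $i$. Then the $X_i$ can be coupled with independent centered Gaussians $X_i'$ of the same variances so that
\[
\E\exp\Big(c\alpha\max_{j\le k}\Big|\sum_{i\le j}(X_i-X_i')\Big|\Big)\le1+\alpha\Big(\sum_i\E X_i^2\Big)^{1/2}.
\]
If $|X_i|\le1$, we may take $\alpha=1/2$. The two full sums then differ by at most $CL$, except with probability $k^{-3}$.

\begin{lemma}[The probit winner leads]\label{lem:first}
Assume \eqref{eq:hyp}, let $0<\delta\le1$, and put $\Xi_0=\eps\log^2(m/\eps)+(k^{-1/4}+1/\rho)L^3$. From the synapses leaving $I_0$, the noise, and independent auxiliary randomness, one can construct $Z\sim\mathcal N(0,\mathrm{Id}_m)$, independent of $\cG$, with the following property. Let $a^*$ maximize $w_a/\tau+Z_a$. Except with probability $C(\Xi_0+\delta\sqrt{\log m})$, the cap $\cC_0$ lies in $A_1\cup\dots\cup A_m$, and $A_{a^*}$ has lead at least $\delta$ in round $0$.
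\end{lemma}

\begin{proof}
We may assume that $w_1=w_{\max}$ and that $\Xi_0$ is below a small absolute constant. Write $\nu=\sqrt{\log m}\le\sqrt L$.

\emph{Step 1: normalization.} Write the noise at neuron $i$ as $\mu+\sigma\sqrt d\,\xi_i$, and let $\eta_i=(e(I_0,i)-d)/\sqrt d$. Except with probability $1/n$, all $|\xi_i|$ and $|\eta_i|$ are at most $3\sqrt\ell$. Every input is then within $6\sigma\sqrt{d\ell}$ of its mean. Since $(w_1-1)d\ge K\sigma\sqrt{d\ell}$, every neuron of $A_1$ beats every neuron outside the assemblies. It therefore suffices to study the top $k$ neurons of $A_1\cup\dots\cup A_m$. Let $N_a$ be the number of these that lie in $A_a$.

Put $s_a=(w_1-w_a)\sqrt d/\sigma\in[0,\eps\sqrt d]$. After a common increasing affine map, the input of $i\in A_a$ is
\[
X_i=\xi_i+(\eps-s_a/\sqrt d)\eta_i-s_a .
\]
These variables are independent and have continuous laws. Let $M_a(x)=|\{i\in A_a:X_i>x\}|$. Then $\E M_a(x)=kH(x,s_a)$, where
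\[
H(x,s)=\E\,\Pb\big(x+s-(\eps-s/\sqrt d)\eta\big)\qquad(0\le s\le\eps\sqrt d)
\]
and $\eta$ has the law of $\eta_i$. The function $H$ is decreasing in $x$. It is also decreasing in $s$, because $1+\eta/\sqrt d\ge0$. Finally, let
\[
\psi=\phi/\sqrt{\Phi\Pb},\qquad\Lambda=\sqrt k\,\psi(z_+),\qquad u_a=\Lambda s_a=(w_1-w_a)/\tau.
\]
Thus $a^*$ maximizes $Z_a-u_a$, and $u_1=0$.

\emph{Step 2: estimates for $H$.} Let $|y|\le1/\eps$ and $0\le t\le\eps$. The ratio $\phi(y-t\eta)/\phi(y)=\exp(yt\eta-t^2\eta^2/2)$ is at most $e^{|\eta|}$. It differs from $1$ by at most $\eps(1+|y|)(|\eta|+\eta^2)e^{|\eta|}$. Since $\E e^{4|\eta|}\le C$ and $\E\eta=0$, we obtain
\begin{gather}
\E\big(\Pb(y-t\eta)-\Pb(y)\big)^2\le C\eps^2\phi(y)^2,\label{eq:L2}\\
-\partial_xH(x,s),\ -\partial_sH(x,s)=\phi(y)\big(1+O(\eps(1+|y|))\big)\quad\text{when }x+s=y.\label{eq:deriv}
\end{gather}
For $y\ge-3$ we have $\phi(y)\asymp(1+y_+)\Pb(y)$, and hence $\phi(y)\le C\nu\Pb(y)+1/m$. If $x+s>1/\eps$, then monotonicity and \eqref{eq:L2} bound both $H(x,s)$ and $\Pb(x+s)$ by $C\phi(1/\eps)\le C\eps/m$. Consequently, for any set $S$ of indices with $x+s_a\ge-3$,
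\begin{equation}\label{eq:sum}
\sum_{a\in S}\big|H(x,s_a)-\Pb(x+s_a)\big|\le C\eps\nu\Big(1+\sum_{a\in S}\Pb(x+s_a)\Big).
\end{equation}
The definition of $z$ gives $\Pb(z)\ge1/m$. It also gives $\Pb(z+s_a)\le\Pb(-z)$ for $a\ge2$, that is,
\begin{equation}\label{eq:sa}
s_a\ge-2z\qquad(a\ge2).
\end{equation}

Suppose first that $z<-1$. Then $H(z,0)\ge\Pb(z)-\eps\ge0.8$, and \eqref{eq:sum} gives $\sum_{a\ge2}H(z,s_a)\le0.2$. Except with probability $2e^{-ck}$, we have $M_1(z)\ge3k/4$ and $\sum_{a\ge2}M_a(z)\le k/4$. Together these imply $N_1\ge3k/4$. By \eqref{eq:sa}, $u_a\ge\sqrt k$ for $a\ge2$. So an independent $Z$ gives $a^*=1$ except with probability $me^{-k/4}$, and the lemma holds. From now on assume $z\ge-1$.

\emph{Step 3: the threshold.} Let $P(x)=\sum_a\Pb(x+s_a)$. Then $P(z)=1$, and $cP\le-P'\le C\nu P+1$ on $[-3,\infty)$. Together with \eqref{eq:sum}, this shows that the solution $x_*$ of $\sum_aH(x_*,s_a)=1$ satisfies $|x_*-z|\le C\eps\nu$. Put
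\[
q=\Pb(x_*),\qquad f=\phi(x_*),\qquad v=kq(1-q).
\]
Since $|z|\le C\nu$ and $\eps\nu^2$ is small,
\[
v\asymp kq\ge c\rho^2,\qquad cq\le f\le C\nu q,\qquad\Lambda\asymp kf/\sqrt v\ge c\rho .
\]

Let $W=[x_*-L/\sqrt k,\ x_*+L/\sqrt k]$. On $W$ we have $P\ge1/2$, and the terms with $x+s_a>3\nu+3$ contribute at most $1/4$ to $P$. Applying \eqref{eq:deriv} to the other terms gives $-\sum_a\partial_xH(x,s_a)\ge c$ on $W$. So the mean of $\sum_aM_a(x)$ is at least $k+cL\sqrt k$ at the left end of $W$, and at most $k-cL\sqrt k$ at the right end. Let $\theta$ be the $(k+1)$st largest of the $X_i$, so that $N_a=M_a(\theta)$. By the Chernoff bound, $\theta\in W$ except with probability $1/k$.

Call $a$ a \emph{contender} if $u_a\le L$. Equivalently, $s_a\le\bar s$, where $\bar s=L/\Lambda\le CL/\rho$. Define the small quantity
\[
\omega=\eps\nu^2+L^2(k^{-1/4}+1/\rho).
\]
For $x\in W$ and $0\le s\le\min\{\bar s,\eps\sqrt d\}$, estimates \eqref{eq:L2} and \eqref{eq:deriv} show that $H(x,s)\asymp q$ and that both partial derivatives of $H$ equal $-f(1+O(\omega))$. As $\sum_aH(x_*,s_a)=1$, there are at most $C/q$ contenders.

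If some $a\ge2$ is a contender, then \eqref{eq:sa} gives $|x_*-z_+|\le C\eps\nu+\bar s$. Since $(\log\psi)'(x)=O(1+|x|)$, in that case $kf/\sqrt v=\sqrt k\,\psi(x_*)=\Lambda(1+O(\omega))$. Hence, for all $x\in W$,
\begin{equation}\label{eq:drift}
\frac{k\,(H(x,0)-H(x,s_a))}{\sqrt v}\quad
\begin{cases}=u_a(1+O(\omega))&\text{if $a$ is a contender,}\\ \ge cL&\text{otherwise.}\end{cases}
\end{equation}
The second case uses $H(x,s_a)\le H(x,\bar s)$.

\emph{Step 4: Gaussian coupling.} Condition on the synapses leaving $I_0$. The counts $M_a(x_*)$ are then independent sums of independent Bernoulli variables. Let $p_i$ be the success probabilities, and put $\mu_a=\sum_{i\in A_a}p_i$ and $v_a=\sum_{i\in A_a}p_i(1-p_i)$. Apply Sakhanenko's theorem separately for each $a$. This gives independent standard Gaussians $Z_a$ such that, except with probability $1/k$,
\[
M_a(x_*)=\mu_a+\sqrt{v_a}\,Z_a+O(L)\qquad\text{for all }a.
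\]
The conditional law of $Z$ does not depend on the synapses, so $Z$ is independent of $\cG$.

Now remove the conditioning. Let $B$ be the maximum of $|\mu_a-kH(x_*,s_a)|/\sqrt v$ over the contenders. Within an assembly the $p_i$ are i.i.d.\ with mean $H(x_*,s_a)$, so \eqref{eq:L2} gives
\begin{equation}\label{eq:bias}
\E B^2\le\frac Cq\cdot\frac{k\eps^2f^2}{v}\le C\eps^2\nu^2 .
\end{equation}
For a contender $a$, we have $|v_a-v|\le\sum_{i\in A_a}|p_i-q|$. The terms of this sum are independent and lie in $[0,1]$. By \eqref{eq:L2}, the sum has mean at most $Ckf(\eps+\bar s)\le C\omega v$. Also $L\le C\omega v$. By the Chernoff bound, $v_a=v(1+O(\omega))$ for all contenders, except with probability $1/k$.

\emph{Step 5: passing from $x_*$ to $\theta$.} Except with probability $1/k$, the following holds for every $a$ and every interval of $\R$. The number of $i\in A_a$ with $X_i$ in the interval differs from its mean $\bar n$ by at most $C(\sqrt{L\bar n}+L)$. To see this, apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $0,1/k,\dots,1$, and sandwich a general interval between two of these.

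For a contender, the interval between $x_*$ and $\theta$ has $\bar n\le CfL\sqrt k\le CvL^{3/2}/\sqrt k$. Its deviation is therefore $O(\omega\sqrt v)$. For every $a$, the interval $(\theta,\infty)$ has $\bar n\le Cv$. Hence
\begin{equation}\label{eq:crude}
N_a\le kH(\theta,s_a)+C\sqrt{Lv}\le Cv .
\end{equation}

Let $R=2\sqrt{\min\{\log(m/\eps),L\}}$, so that $1\le R\le L/10$. Except with probability $\eps+1/k$, all $|Z_a|\le R$. Define $\widetilde N_a=(N_a-kH(\theta,0))/\sqrt v$. Step 4, the interval bound and \eqref{eq:drift} show that every contender satisfies
\[
|\widetilde N_a-(Z_a-u_a)|\le B+C\omega(R+u_a).
\]
By \eqref{eq:drift} and \eqref{eq:crude}, every other index satisfies $\widetilde N_a\le-cL+C\sqrt L\le-3R$. So, with $\Delta=B+C_2\omega R$ for a suitable constant $C_2$,
\begin{equation}\label{eq:near}
|\widetilde N_a-(Z_a-u_a)|\le\Delta\ \text{ if }u_a\le10R,\qquad\widetilde N_a\le-3R+\Delta\ \text{ if }u_a>10R.
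\end{equation}

\emph{Step 6: the lead.} Let $C_3$ be a large constant, and put $h=2\Delta+C_3\delta$. This is a function of the synapses, so it is independent of $Z$. Consider the event that $h>1$, or that the two largest values of $Z_a-u_a$ differ by at most $h$. By Lemma~\ref{lem:gap}, the inequality $3\nu>1$ and \eqref{eq:bias}, its probability is at most
\[
3\nu\,\E h\le C\nu(\eps\nu+\omega R+\delta)\le C(\Xi_0+\delta\nu).
\]
Suppose that neither this event nor any earlier exceptional event occurs. Since $Z_{a^*}-u_{a^*}\ge Z_1\ge-R$, we have $u_{a^*}\le2R$. Let $a\ne a^*$. If $u_a\le10R$, then \eqref{eq:near} gives $\widetilde N_{a^*}-\widetilde N_a\ge h-2\Delta=C_3\delta$. If $u_a>10R$, it gives $\widetilde N_{a^*}-\widetilde N_a\ge2R-2\Delta\ge C_3\delta$. By \eqref{eq:crude},
\[
\sqrt{N_{a^*}}-\sqrt{N_a}\ge\frac{C_3\delta\sqrt v}{2\sqrt{Cv}}\ge\delta
\]
for large $C_3$. The earlier exceptional events have total probability $O(\eps+1/k)=O(\Xi_0)$.
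\end{proof}

\subsection{Two Facts About Gaussian Maxima}

The first fact is a standard kind of anti-concentration bound; compare \cite{cck}.

\begin{lemma}\label{lem:gap}
Let $m\ge2$, $v\in\R^m$, $Z\sim\mathcal N(0,\mathrm{Id}_m)$ and $0<h\le1$. The probability that the two largest coordinates of $v+Z$ differ by at most $h$ is at most $3h\sqrt{\log m}$.
\end{lemma}

\begin{proof}
Let $a^*$ be the index of the largest coordinate. Coordinate $a$ leads by more than $h$ exactly when it is still the largest after $Z_a$ is replaced by $Z_a-h$. By a change of measure, this has probability $\E[\mathbf 1_{\{a^*=a\}}e^{-hZ_a-h^2/2}]$. The sum over $a$ is
\[
\E e^{-hZ_{a^*}-h^2/2}\ge1-h\,\E\max_aZ_a-h^2/2\ge1-h\sqrt{2\log m}-h/2\ge1-3h\sqrt{\log m}.\qedhere
\]
\end{proof}

The second is a quantitative form of the Gumbel limit.

\begin{lemma}\label{lem:softmax}
Let $J\ge2$, $r\ge4$, $b=\Pb^{-1}(1/r)$ and $|b'/b-1|\le1/(10b^2)$. Let $t_1,\dots,t_J$ have minimum $0$. Take $Jr$ independent variables in $J$ groups of size $r$, where those in group $j$ have law $\mathcal N(-t_j/b',1)$. Then
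\[
\sum_{j=1}^J\Big|\Pr(\text{the maximum lies in group }j)-\frac{e^{-t_j}}{\sum_ie^{-t_i}}\Big|\le\frac{C\log^2J}{\log r}.
\]
\end{lemma}

\begin{proof}
Let $X$ be the maximum, and put $\kappa=X/b'-1$. Given $X$, the probability of group $j$ is proportional to $\phi(X+t_j/b')/\Phi(X+t_j/b')$. It is therefore proportional to
\[
a_j=\frac{\exp\big(-(1+\kappa)t_j-t_j^2/(2b'^2)\big)}{\Phi(X+t_j/b')}.
\]
For $x\ge0$ we have $\Pr(X>b+x)\le Jr\Pb(b+x)\le Je^{-bx}$. For $0\le x\le b$, a group with $t_j=0$ gives $\Pr(X<b-x)\le\exp(-r\Pb(b-x))\le\exp(-e^{bx/2})$. Integrating these bounds, and using the assumption on $b'$, we get $\E\min\{1,|\kappa|\}\le C(\log J)/b^2$. Since $b^2\asymp\log r$, the variable
\[
\vartheta=\min\{1,|\kappa|\}\log J+(\log^2J)/b^2
\]
has mean at most $C\log^2J/\log r$.

It remains to bound the $\ell_1$ distance, given $X$, by $C\vartheta$. We may assume that $\vartheta$ is below a small constant. Then $|\kappa|\le1/2$ and $X\ge b/3$, so all the denominators are $1-O(b^{-2})$. If $t_j\le4\log J$, then $a_j=e^{-t_j}(1+O(\vartheta))$. Otherwise
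\[
|a_j-e^{-t_j}|\le C(|\kappa|+b^{-2})(1+t_j^2)e^{-t_j/2}\le C\vartheta e^{-t_j/4}\le C\vartheta/J.
\]
As $\sum_je^{-t_j}\ge1$, we conclude that $\sum_j|a_j-e^{-t_j}|\le C\vartheta\sum_je^{-t_j}$. Normalizing the two vectors gives the bound.
\end{proof}

\section{Discussion}

A single brain area in NEMO can choose among nearly as many alternatives as there are neurons in an assembly. For a fixed number of alternatives, it can do so at nearly the lowest density at which assemblies are stable at all. The law of the choice is Thurstone's, and the softmax appears when outcomes are represented redundantly. Formula \eqref{eq:tau} also makes a prediction: the temperature rises with the number of competing assemblies, because each of them holds fewer places in the first cap.

Several questions remain. We have not optimized the constants or the terms of $\Xi$, and our bounds are not informative at the network sizes simulated in \cite{coin}. The learning error decays only logarithmically in the number of assemblies per outcome, and the rate $\lambda$ must be tuned to $J$ and $r$. It would be valuable to obtain polynomially small error from a rule that needs no such tuning. Finally, assemblies in the brain overlap, and neither noise nor plasticity stops while a decision is being made. Lemma~\ref{lem:reuse} uses little beyond the independence of the incoming synapses of different neurons, so it may help with these extensions.

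\end{document}
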